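# The attainable accuracy of bootstrap procedures for Markov processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds are derived on the accuracy with which any procedure can estimate the limiting variance or the sampling distribution of a linear statistic. The data are $T$ observations of a Markov process of order $p$ on $[0,1]$ whose transition density lies between given positive constants. The statistic is a nondegenerate average of a bounded function of at most $p+1$ consecutive observations. If no smoothness is assumed, the minimax mean squared relative error for the variance is asymptotically equal to $4p\log T/(T\log\log T)$. If a modulus of continuity is imposed, the order $1/T$ is attainable if and only if the modulus is of Hölder type, whatever the exponent and whatever $p$. The upper bounds are obtained by extrapolating a variant of the local bootstrap. An application to lag reversibility is given.

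*MSC:* primary 62G09; 62M05; secondary 62C20

*Keywords:* Local bootstrap; Long-run variance; Markov dependence; Minimax risk

## 1. Introduction

This paper is concerned with the limits of resampling for a strictly stationary Markov process $\{X_t\}$ of order $p$. Given $X_1,\dots,X_T$, consider the linear statistic

$$\hat\theta_T=\frac1{T-p}\sum_{t=p+1}^TZ_t,\qquad Z_t=g(X_t,\dots,X_{t-p}),$$

with mean $\theta$ and limiting variance $\sigma^2=\sum_{k\in\mathbf Z}\gamma_k$, where $\gamma_k=\mathrm{Cov}(Z_0,Z_k)$. Paparoditis and Politis (2002, Theorem 4.1 and Proposition 4.1) proved that their local bootstrap consistently estimates both $\sigma^2$ and the law of $\sqrt T(\hat\theta_T-\theta)$. They assume a compact state space, a bounded and positive transition density, and two Lipschitz conditions. No rate is given. We ask what the best possible rate is, and how it depends on the smoothness assumed.

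Suppose that the state space is $[0,1]$, that the transition density $f$ is only known to lie between two positive constants, and that $g$ is bounded and nondegenerate. We show that

$$\inf_{\hat\sigma^2}\sup_fE\Big(\frac{\hat\sigma^2}{\sigma^2}-1\Big)^2\sim\frac{4p\,\log T}{T\log\log T}.\tag{1}$$

The right-hand side depends neither on $g$ nor on the bounds for $f$, and hence not on the mixing rate. A logarithmic modulus of continuity changes only the constant in (1). A Hölder modulus gives the order $1/T$ for every exponent and every $p$, and no weaker modulus does. In particular, under the smoothness conditions of Paparoditis and Politis the best rate is free of the curse of dimensionality.

To see informally where (1) comes from, let $p=1$ and $Z_t=\varphi_0(X_t)$. Let $\varphi_0,\dots,\varphi_{k-1}$ be orthonormal with mean zero, put $\varphi_k=\varphi_0$, and consider

$$f(y|x)=1+a\sum_{i=0}^{k-1}\varphi_i(x)\varphi_{i+1}(y).$$

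Then $\gamma_1=\dots=\gamma_{k-1}=0$ and $\gamma_k=a^k$. If $\varphi_1,\dots,\varphi_{k-1}$ oscillate too fast to be learned from the sample, the Markov property is of no help and $\gamma_k$ must be estimated directly. Every such lag adds $4/T$ to the risk. Boundedness of $f$ forces $a=O(k^{-1/2})$, so $a^k$ exceeds the noise level $T^{-1/2}$ only for $k$ up to about $\log T/\log\log T$. For the upper bound one has to show that the sum of all later autocovariances, which need not be negligible, can be recovered from the earlier ones.

Estimation of $\sigma^2$ has a long history. The block bootstrap and batch means have mean squared error of order $T^{-2/3}$ (cf. Künsch, 1989; Flegal and Jones, 2010). Under geometric mixing, flat-top lag windows reduce this to $O(\log T/T)$ (cf. Politis and Romano, 1995). That is the minimax order for analytic spectral densities (cf. Efromovich, 1998) and, as far as we know, the best bound previously available for the class in (1). The order $1/T$ is known when regeneration times are observable, and Agrawal et al. (2024) give finite sample bounds of this order for finite state spaces. On a continuous state space, the Markov bootstraps of Rajarshi (1990), Horowitz (2003) and Bertail and Clémençon (2006) start from an estimate of the transition density, and the available error bounds depend on the quality of that estimate. Berg and Song (2023) exploit reversibility and prove consistency. We know of no earlier determination of the minimax risk for the classes considered here.

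Several of our tools are borrowed. The resampling scheme combines the local bootstrap with the geometric blocks of Politis and Romano (1994), and is related to the matched-block bootstrap of Carlstein et al. (1998). Removing bias by a linear combination of variance estimators is the idea of Politis and Romano (1995). The linear system in Lemma A.3 is that of least-squares temporal difference learning; cf. Boyan (2002). The tail correction is a form of Padé extrapolation (cf. Shanks, 1955), and its analysis parallels that of Krylov methods for compact operators (cf. Nevanlinna, 1993). Priors built from rapidly oscillating random signs are used by Ritov and Bickel (1990) and Birgé and Massart (1995).

Section 2 gives the assumptions and the resampling scheme. The lower and upper bounds are stated in Section 3. Section 4 applies them to sampling distributions and to lag reversibility, and Section 5 concludes. The proofs are collected in Appendix A.

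## 2. The estimation problem

### 2.1. Notation and assumptions

Let $\mathbf Y_t=(X_t,\dots,X_{t-p+1})$ and let $\|\cdot\|$ be the maximum norm. Fix $p\ge1$, $\kappa>1$ and a nondecreasing function $\omega:(0,1]\to(0,\infty)$ for which $\omega(h)/h$ is nonincreasing.

**(A1)** $\{X_t\}$ is strictly stationary with values in $[0,1]$. Given the past, $X_{t+1}$ has density $f(\cdot|\mathbf Y_t)$, where $f$ is measurable and $\kappa^{-1}\le f\le\kappa$.

**(A2)** $|f(y|\mathbf x)-f(y|\mathbf x')|\le\omega(\|\mathbf x-\mathbf x'\|)$ for all $y$ and all $\mathbf x\ne\mathbf x'$.

Note that (A2) is void if $\omega\equiv\kappa$. We write $E_0$ and $\sigma_0^2$ for the expectation and the limiting variance when $f\equiv1$, i.e., for independent uniform observations.

**(A3)** $g:[0,1]^{p+1}\to\mathbf R$ is bounded and measurable, and $\sigma_0^2>0$.

Let $\mathcal M_\omega$ be the class of densities satisfying (A1) and (A2). Let $\mathcal M_\omega^\circ$ be the subclass having modulus $\omega$ jointly in $(y,\mathbf x)$. Throughout, $\mathcal M$ is any class with $\mathcal M_\omega^\circ\subset\mathcal M\subset\mathcal M_\omega$, and

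$$R_T=\inf_{\hat\sigma^2}\sup_{f\in\mathcal M}E_f\Big(\frac{\hat\sigma^2}{\sigma^2(f)}-1\Big)^2 .$$

The infimum is over all estimators based on $X_1,\dots,X_T$, possibly randomized. The bounds will be expressed through

$$k_T(h)=\frac{\log T}{\log\log T+2\log(1/\omega_h)},\qquad\omega_h=\min\{1,\omega(h)\}.\tag{2}$$

**Remark 2.1.** Suppose that (A1) holds together with the Lipschitz conditions of Paparoditis and Politis (2002), read on $[0,1]$. Then the transition distribution function is Lipschitz in $\mathbf x$, and $f$ is Lipschitz in $y$. A difference quotient with step of order $h^{1/2}$ gives (A2) with $\omega(h)=Lh^{1/2}$. Conversely, their Lipschitz conditions hold on $\mathcal M_\omega^\circ$ when $\omega(h)=Lh$.

### 2.2. A local resampling scheme with persistence

Wrap the data around a circle, so that $\mathbf Y_i$ and $Z_i$ are defined for all $i$ modulo $T$. Divide $[0,1]^p$ into cubic cells of side $b$, chosen as follows.

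**(B)** $0<\delta<1/(8p)$. If $\omega(0+)=0$, then $b=1/\lceil T^\delta\rceil$. Otherwise $b=1$.

For a *persistence* $\beta\in[0,1)$, generate indices in two steps.

1. Draw $I_1$ uniformly from $\{1,\dots,T\}$.
2. Given $I_t=i$, put $J=i$ with probability $\beta$. Otherwise draw $J$ uniformly among the indices $j$ for which $\mathbf Y_j$ lies in the same cell as $\mathbf Y_i$. Set $I_{t+1}=J+1$.

For $\beta=0$, the series $X_t^*=X_{I_t}$ is a local bootstrap series in which membership of the same cell replaces the resampling kernel. For $b=1$ the scheme is the stationary bootstrap. Define

$$\sigma^{*2}(\beta)=\lim_{N\to\infty}\frac1N\mathrm{Var}^*\Big(\sum_{t=1}^NZ_{I_t}\Big).$$

The chain $\{I_t\}$ is irreducible and doubly stochastic, so $\sigma^{*2}(\beta)$ is a rational function of $\beta$ with no pole in $[0,1)$. Denote its Taylor coefficients at zero by $\hat c_0,\hat c_1,\dots$, and put $\hat S_n=\hat c_0+\dots+\hat c_n$.

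## 3. Bounds for the minimax risk

### 3.1. The lower bound

**Theorem 3.1.** *Assume (A1)–(A3). For every integer $d$ with $1\le d\le(p+1)/2$ we have, as $T\to\infty$,*

$$TR_T\ge4(p-d+1)\big\{(1-o(1))\,k_T(T^{-3/d})-8\big\}.\tag{3}$$

*Furthermore, $\liminf TR_T>0$.*

In the construction, the oscillating functions depend on $d$ consecutive observations. The choice $d=1$ gives the lower bound in (1). Larger values of $d$ are useful for Hölder classes.

### 3.2. The upper bounds

We first describe the population counterpart of $\sigma^{*2}(\beta)$. Let $\pi$ be the law of $\mathbf Y_t$, $P$ its transition operator, and $\langle u,v\rangle=\int uv\,d\pi$. Let $\Pi$ be conditional expectation under $\pi$ given the cell, and put $\Pi_\beta=\beta I+(1-\beta)\Pi$. With $z_t=Z_t-\theta$, let

$$g^+(\mathbf Y_t)=E(z_{t+1}|\mathbf Y_t),\qquad g^-(\mathbf Y_t)=E(z_t|\mathbf Y_t).$$

Define

$$\sigma_f^2(\beta)=\gamma_0+2\langle g^-,u_\beta\rangle,\qquad u_\beta=\Pi_\beta(g^++Pu_\beta),\qquad\int u_\beta\,d\pi=0.\tag{4}$$

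By Lemma A.2, for large $T$ this function is well defined and analytic on a disc of radius greater than one. Its value at $\beta=1$ is $\sigma^2(f)$. Let $c_k(f)$ be its Taylor coefficients at zero, $S_n(f)$ their partial sums, and $\tau_n(f)=\sigma^2(f)-S_n(f)$.

At $\beta=1$ the resampling scheme would merely copy the data, so the value there has to be reached by extrapolation. Let

$$n=\big\lceil\{1+(\log\log T)^{-1/2}\}\,p\,k_T(b)\big\rceil+n_0,\tag{5}$$

where $n_0>p$ is the constant of Lemma A.4. Choose $\tilde f\in\mathcal M_\omega$ which minimizes

$$\sum_{i=0}^{n-1}2^{-i}|\hat c_{n-i}-c_{n-i}(\tilde f)|$$

to within $1/T$. Countably many candidates suffice, so the choice can be made measurable. Let $\tilde\sigma^2$ be the point of $[\inf_{\mathcal M_\omega}\sigma^2,\sup_{\mathcal M_\omega}\sigma^2]$ nearest to $\hat S_n+\tau_n(\tilde f)$.

**Theorem 3.2.** *Under (A1)–(A3) and (B),*

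$$\sup_{f\in\mathcal M_\omega}\Big\{T\,E_f\Big(\frac{\tilde\sigma^2}{\sigma^2}-1\Big)^2\Big\}^{1/2}\le(2+o(1))\sqrt{p\,k_T(T^{-\delta})}+C,$$

*where $C$ depends only on $p$, $\kappa$ and $g$.*

For Hölder classes the minimization is unnecessary. A fixed linear combination of bootstrap variances has the optimal rate.

**Theorem 3.3.** *Assume (A1)–(A3) and (B), with $\omega(h)=Lh^s$ and $0<s\le1$. Let $m=p\lceil1/(2s\delta)\rceil$ and fix distinct $\beta_0,\dots,\beta_m\in[0,1)$. Then, uniformly over $\mathcal M_\omega$,*

$$\sum_{j=0}^m\sigma^{*2}(\beta_j)\prod_{l\ne j}\frac{1-\beta_l}{\beta_j-\beta_l}=\sigma^2+O_P(T^{-1/2}).$$

**Example 3.1.** Let $\psi(x)=\sqrt3(2x-1)$, $Z_t=\psi(X_t)$ and $f(y|\mathbf x)=1+\varrho\,\psi(x_p)\psi(y)$, with $0<\varrho<1/3$. Here $\pi$ is uniform, and the variance of $\psi$ within a cell is $b^2$. Iterating (4) gives

$$\sigma_f^2(\beta)=\frac{1+\varrho_\beta}{1-\varrho_\beta},\qquad\varrho_\beta=\varrho\{1-(1-\beta^p)b^2\}.$$

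Thus $\sigma^2-\sigma_f^2(0)$ is of exact order $b^2$. For all the widths admitted by Paparoditis and Politis (2002), this is of larger order than $T^{-1/p}$. Under (B), Lemma A.3 shows that $b^2$ is also the exact order of the error of the unextrapolated estimator $\sigma^{*2}(0)$.

### 3.3. The role of smoothness

**Corollary 3.1.** *Assume (A1)–(A3).*

(i) *If $\omega(h)\asymp(\log1/h)^{-\alpha}$ as $h\to0$, for some $\alpha\ge0$, then*

$$R_T\sim\frac{4p}{1+2\alpha}\,\frac{\log T}{T\log\log T}.$$

*In particular, (1) holds when (A2) is void.*

(ii) *If $\log(1/\omega(h))\asymp(\log1/h)^\alpha$ for some $0<\alpha<1$, then $R_T\asymp(\log T)^{1-\alpha}/T$.*

(iii) *$R_T\asymp1/T$ if and only if $\omega(h)=O(h^s)$ for some $s>0$.*

(iv) *If $\omega(h)=Lh^s$ with $0<s\le1$, then*

$$\frac{p^2}{6s}-32p\le\liminf TR_T\le\limsup TR_T\le\Big(\frac{4p}{\sqrt s}+C\Big)^2,$$

*where $C$ depends only on $p$, $\kappa$ and $g$.*

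By (iv), the effect of the dimension on a Hölder class shows in the constant, which is of exact order $p^2/s$ as $s\to0$.

**Remark 3.1.** The lower bound in (iv) also has content under the Lipschitz conditions of Paparoditis and Politis (2002). Let $Z_t=g(X_t)$. Along a fixed path $f=1+t\xi$, only $\gamma_0,\dots,\gamma_p$ change to first order. The usual information bound for the relative error at $f\equiv1$ is therefore $4p+\mathrm{Var}_0(z_t^2)/\sigma_0^4$. For $s=1$, the densities used to prove (3) tend to one uniformly, and yet they force a risk of order at least $p^2/T$ when $p$ is large. For such $p$, no estimator attains the information bound uniformly over the Lipschitz densities in a sup-norm neighborhood of $f\equiv1$.

## 4. Applications

### 4.1. The distribution of linear statistics

Let $F_T$ be the distribution function of $\sqrt T(\hat\theta_T-\theta)$, $\Phi$ the standard normal distribution function, and $d_0$ Kolmogorov's distance. Put

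$$\bar R_T=\inf_{\hat F}\sup_{f\in\mathcal M}E_f\,d_0^2(\hat F,F_T).$$

Every bootstrap approximation of $F_T$ is among the estimators $\hat F$.

**Theorem 4.1.** *Under (A1)–(A3), parts (i)–(iii) of Corollary 3.1 hold with $8\pi e\,\bar R_T$ in place of $R_T$. The upper bounds are attained by $\Phi(\cdot/\tilde\sigma)$. In particular, if (A2) is void,*

$$\bar R_T\sim\frac p{2\pi e}\,\frac{\log T}{T\log\log T}.$$

Like the results of Paparoditis and Politis (2002), this theorem concerns the statistic without studentization.

### 4.2. Lag reversibility

The sample lag-reversibility coefficient is the average of $Z_t=1\{X_t>X_{t-r}\}$. For independent observations, $\sigma_0^2=\frac14+2(\frac16-\frac14)=\frac1{12}$. Since (A3) does not require continuity, all the results above apply when $1\le r\le p$. In particular, the variance needed for a confidence interval can be estimated with error $O_P(T^{-1/2})$ under any Hölder condition, and (1) is its minimax risk when no smoothness is assumed. For $r>p$ the upper bounds apply with $r$ in place of $p$.

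## 5. Conclusions

For Markov processes on $[0,1]$ with transition density bounded above and away from zero, we have determined how accurately the limiting variance and the law of a bounded linear statistic can be estimated. Without smoothness, the gain over the lag-window rate $\log T/T$ is a factor of order $\log\log T$. The parametric rate requires Hölder continuity, and is then reached by local resampling followed by extrapolation.

The estimator of Theorem 3.2 depends on $\kappa$ and $\omega$ and is not meant for computation. We have not tried to optimize the range of widths in (B). The exact constant for Hölder classes remains open.

## Appendix A. Proofs

The constants $C,c>0$ and $\rho\in(0,1)$ depend only on $p$, $\kappa$ and $g$, unless stated otherwise. Assertions hold for all $T$ beyond a threshold which may also depend on $\omega$ and $\delta$. All bounds are uniform in $f\in\mathcal M_\omega$. We write $L_0^r$ for the complex functions in $L^r(\pi)$ with mean zero.

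Let $P_0$ and $\Pi_0$ be the operators $P$ and $\Pi$ for $f\equiv1$. If $u$ depends only on its first $j$ arguments, then so does $\Pi_0u$, while $P_0u$ depends only on the first $j-1$. Hence

$$\text{a product of }P_0\text{'s and }\Pi_0\text{'s with at least }p\text{ factors }P_0\text{ maps }u\text{ to }\textstyle\int u(\mathbf x)\,d\mathbf x.\tag{A.1}$$

The density of $\pi$ lies in $[\kappa^{-p},\kappa^p]$. As positive operators, $P$ and $\Pi$ are therefore bounded above and below by constant multiples of $P_0$ and $\Pi_0$. By (A.1), the Markov kernels $P^p$ and $(\Pi P)^p$ have densities bounded above and below. Both preserve $\pi$, so Doeblin's argument gives

$$\|P^ku\|_\infty+\|(\Pi P)^ku\|_\infty\le C\rho^k\|u\|_1,\qquad k\ge p,\ u\in L_0^1.\tag{A.2}$$

A *window function* is a bounded real function $\phi_t=\phi(X_{t-p},\dots,X_{t+1})$. For two such functions put

$$\gamma_k(\phi,\psi)=\mathrm{Cov}(\phi_0,\psi_k),\qquad\hat\gamma_k(\phi,\psi)=\frac1T\sum_{i=1}^T\phi_i\psi_{i+k}-\bar\phi\,\bar\psi,\qquad e_k=\hat\gamma_k-\gamma_k,$$

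where the sample quantities are computed from the wrapped data.

**Lemma A.1.** (i) *$c\le\sigma^2(f)\le C$.*

(ii) *For $0\le k\le\log^3T$ and $x>0$,*

$$\Pr\big(|e_k(\phi,\psi)|>x\|\phi\|_\infty\|\psi\|_\infty T^{-1/2}\big)\le Ce^{-cx^2}.$$

(iii) *For $n\le\log T$, $\ E\{\sum_{|k|\le n}e_k(Z,Z)\}^2\le(4n\sigma^4+C)/T$.*

**Proof.** (i) Let $u_1=\sum_{k\ge0}P^kg^+$. The variables

$$D_t=z_t+u_1(\mathbf Y_t)-u_1(\mathbf Y_{t-1})\tag{A.3}$$

are bounded martingale differences, and $\sigma^2=ED_t^2\ge\kappa^{-p-1}E_0D_t^2$. Under $E_0$ the same variables are $p$-dependent with limiting variance $\sigma_0^2$. Hence $\sigma_0^2\le(2p+1)E_0D_t^2$.

(ii) Let $\|\phi\|_\infty=\|\psi\|_\infty=1$. Changing one observation changes $\hat\gamma_k$ by at most $C/T$. By Doeblin's condition, two copies of the process with different pasts can be coupled so that they differ at no more than $C$ times on average. The Doob martingale of $\hat\gamma_k$ thus has increments bounded by $C/T$. Azuma's inequality and $|Ee_k|\le C(k+1)/T$ give the result.

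(iii) Replacing $\hat\gamma_k(Z,Z)$ by $T^{-1}\sum_{t=1}^Tz_tz_{t+k}$, computed from the stationary process, changes the sum by $O((n+1)^2/T)$ in $L^2$. The variance of the new sum, multiplied by $T$, is

$$\sum_{|j|<T}\Big(1-\frac{|j|}T\Big)\sum_{|k|,|l|\le n}\{\gamma_j\gamma_{j+l-k}+\gamma_{j+l}\gamma_{j-k}+\mathrm{cum}(z_0,z_k,z_j,z_{j+l})\}.$$

By (A.2), covariances and cumulants decrease geometrically in the largest gap between their time indices. Each of the first two terms therefore contributes $(2n+1)\sigma^4+O(1)$, and the third contributes $O(1)$. $\square$

**Proof of Theorem 3.1.** Put $q=p-d+1$, so that $2q>p$. Let $D(y,\mathbf x)$ be the function in (A.3) for $f\equiv1$. Fix a cubical partial sum $\tilde D\ne0$ of its Fourier series, and write $\tilde D_t=\tilde D(X_t,\mathbf Y_{t-1})$. Then $\tilde D$ is smooth and periodic, and

$$\int\tilde D(y,\mathbf x)\,dy=0,\qquad\nu:=\int\tilde D^2=\int D\tilde D.$$

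The number $\nu$ can be made arbitrarily close to $\sigma_0^2$. In this proof, constants may depend on $\tilde D$, and $\tilde O$ denotes a bound up to a power of $\log T$. We identify $[0,1]$ with the circle and put $z_t=Z_t-E_0Z_t$.

*Step 1: The densities.* For a small constant $c_0>0$ let

$$h=T^{-3/d},\qquad N=\lfloor1/h\rfloor,\qquad a=\frac{c_0\,\omega_h}{\sqrt{\log T}},\qquad\vartheta_0=\frac{\log T}{\sqrt T}.$$

Let $K$ be the largest integer with $a^{K+2}\ge\vartheta_0$. By (2),

$$K-5\ge(1-o(1))k_T(h)-8,\qquad K\le\log T/\log\log T.\tag{A.4}$$

We may assume $K\ge6$, since otherwise there is nothing to prove in (3).

Take $K$ columns of a Hadamard matrix of order between $K$ and $2K$. Let $\eta\in\{\pm1\}^K$ be a uniformly chosen row, multiplied by an independent random sign. Then $E\eta=0$ and $E\eta\eta^\top=I$. After multiplying the columns by suitable fixed signs, we have

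$$\Big|\sum_{i<K}\eta_i\eta'_{i+1}\Big|\le C\sqrt{K\log K}\le C\sqrt{\log T}\tag{A.5}$$

for any two possible values $\eta,\eta'$. Indeed, for random column signs the sum consists of $K-1$ independent signs. Hoeffding's inequality and a union bound over at most $16K^2$ pairs show that a suitable choice exists.

To each node $\mathbf c$ of the grid of mesh $1/N$ on the $d$-dimensional torus, attach an independent label $\zeta_{\mathbf c}\in\{\pm1\}^{q+K}$. It consists of $q$ independent random signs and an independent copy of $\eta$. Let $\chi(x)=\cos(\pi x/2)1\{x\le1\}$ and $\chi_{\mathbf c}(\mathbf w)=\prod_{l=1}^d\chi(N|w_l-c_l|)$, with distances taken on the circle. Then $\sum_{\mathbf c}\chi_{\mathbf c}^2=1$, with at most $2^d$ nonzero terms at each point. Define the random field

$$(\varepsilon_1,\dots,\varepsilon_q,\varphi_1,\dots,\varphi_K)(\mathbf w)=\sum_{\mathbf c}\chi_{\mathbf c}(\mathbf w)\,\zeta_{\mathbf c}.$$

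At every point it has mean zero and identity covariance. Its values at points more than $2/N$ apart are independent. The fields $\varepsilon_1,\dots,\varepsilon_q$ and $\varphi=(\varphi_1,\dots,\varphi_K)$ are mutually independent.

Write $x_0=y$ and $\mathbf w_j=(x_j,\dots,x_{j+d-1})$ for $0\le j\le q$. For $|\vartheta|\le\vartheta_0$ put

$$\xi(y,\mathbf x)=a\sum_{j=1}^q\{\tilde D(y,\mathbf x)\varepsilon_j(\mathbf w_0)+\varepsilon_j(\mathbf w_j)\varphi_1(\mathbf w_0)\}+a\sum_{i<K}\varphi_i(\mathbf w_q)\varphi_{i+1}(\mathbf w_0),$$

$$f_{\vartheta,\zeta}(y|\mathbf x)=1+\xi(y,\mathbf x)-\xi(y+\tfrac12,\mathbf x)+\vartheta\,\tilde D(y,\mathbf x)\sum_{i=6}^Ka^{-i-1}\varphi_i(\mathbf w_q).$$

This function integrates to one in $y$. By (A.5) and $|\vartheta|a^{-K-1}\le a$, it differs from one by at most $Cc_0\omega_h$, and its Lipschitz constant is at most $Cc_0\omega_h/h$. Since $\omega(x)\ge\omega(h)\min(1,x/h)$, a small $c_0$ gives $f_{\vartheta,\zeta}\in\mathcal M_\omega^\circ$ for all $\vartheta$ and $\zeta$.

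*Step 2: The mixture over $\zeta$.* Start the process with independent uniform $X_1,\dots,X_p$ and run it up to a time $n\le2T$. Let $B_t=(X_t,\dots,X_{t-d+1})$, and let $B_t'$ be the same vector with $X_t+\frac12$ in place of $X_t$. Call the sample *separated* if all the points $B_t,B_t'$, $d\le t\le n$, are more than $2/N$ apart.

Two such points with different time indices are this close only if each of $d$ observations falls in an interval of length $4/N$ determined by its past. Under every $f_{\vartheta,\zeta}$, the sample therefore fails to be separated with probability at most $Cn^2N^{-d}=O(1/T)$.

Fix a separated sample, expand $\prod_{t=p+1}^nf_{\vartheta,\zeta}(X_t|\mathbf Y_{t-1})$, and average over $\zeta$. A term taken from $\xi(X_t+\frac12,\mathbf Y_{t-1})$ contains a field value at $B_t'$ which occurs nowhere else, so it contributes zero. The value $\varepsilon_j(B_t)$ can occur only in the factors $t$ and $t+j$. The vector $\varphi(B_t)$ can occur only in the factors $t$ and $t+q$. Each factor is linear in these values. A product of field values thus has mean one if every value in it occurs twice, and mean zero otherwise.

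In a surviving product, the factors which contribute a term other than $1$ consequently split into disjoint *strings*

$$\{t,\ t+j,\ t+j+q,\ \dots,\ t+j+iq\},\qquad1\le j\le q,\quad6\le i\le K.$$

Along such a string the matched values are $\varepsilon_j,\varphi_1,\dots,\varphi_i$, and the powers of $a$ cancel. The string has *lag* $k=j+iq$ and *weight* $\vartheta\tilde D_t\tilde D_{t+k}$. There are

$$\bar K=q(K-5)$$

possible lags, all larger than $3p$. A string is determined by its lag and either endpoint.

For a set $\mathcal I$ of times, let $L(\mathcal I)$ be the sum, over all families of disjoint strings in $\mathcal I$, of the product of their weights. The empty family contributes one. We have shown that the mixture density equals $L_n=L(\{p+1,\dots,n\})$ on separated samples.

*Step 3: The information in $L_n$.* For $t\in\mathcal I$,

$$L(\mathcal I)=L(\mathcal I\setminus\{t\})+\sum_{\mathcal S:\ t\in\mathcal S\subset\mathcal I}\mathrm{weight}(\mathcal S)\,L(\mathcal I\setminus\mathcal S).\tag{A.6}$$

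We claim that for every sample and all complex $|\vartheta|\le2\vartheta_0$,

$$L(\mathcal I)\ne0,\qquad|L(\mathcal I)/L(\mathcal I\setminus\{t\})-1|\le\vartheta_0\log^2T.$$

The proof is the induction on $|\mathcal I|$ familiar from polymer models; cf. Dobrushin (1996). A string has at most $K+2$ elements, so the induction hypothesis gives $|L(\mathcal I\setminus\mathcal S)/L(\mathcal I\setminus\{t\})|\le2$. The sum in (A.6) has at most $\bar K(K+2)=o(\log^2T)$ terms, each with weight $O(\vartheta_0)$. This proves the claim.

Apply (A.6) to the last time point. This gives

$$\frac{L_t}{L_{t-1}}=1+\vartheta\tilde D_t\sum_k\tilde D_{t-k}\,r_{t,k},$$

where $k$ runs over the lags with $t-k>p$. The factor $r_{t,k}=1+\tilde O(T^{-1/2})$ depends only on $X_1,\dots,X_{t-1}$. For real $\vartheta$ the ratio is positive and integrates to one in $X_t$. Hence $L_n$ is a probability density. By Step 2 it is within $O(1/T)$ of the mixture in total variation.

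Put $W_t=\tilde D_t\sum_k\tilde D_{t-k}$. Using Cauchy's estimate for the derivative, we have for $|\vartheta|\le\vartheta_0$

$$L_t/L_{t-1}=1+\vartheta W_t+\tilde O(T^{-1}),\qquad\partial_\vartheta\log(L_t/L_{t-1})=W_t+\tilde O(T^{-1/2}).\tag{A.7}$$

Under $E_0$ the $\tilde D_t$ are orthogonal, and $\tilde D_t$ is independent of $\sum_k\tilde D_{t-k}$. Thus $E_0W_t^2\le\bar K\nu^2$. The variable $W_t$ depends on $O(\log T)$ consecutive observations, whose joint density under $L_n$ is $1+\tilde O(T^{-1/2})$. The scores in (A.7) are martingale differences. With $\ell=\lceil\log^2T\rceil$ and $n=T+\ell$, the Fisher information of $L_n$ therefore satisfies

$$\sup_{|\vartheta|\le\vartheta_0}I(\vartheta)\le(1+o(1))\,T\bar K\nu^2.\tag{A.8}$$

*Step 4: The limiting variance.* We show that, in $L^2$ with respect to $\zeta$ and uniformly in $\vartheta$,

$$\sigma^2(f_{\vartheta,\zeta})=\mu(\vartheta)+\tilde O(T^{-1}),\qquad\mu(\vartheta)=\sigma_0^2+2\bar K\nu^2\vartheta.\tag{A.9}$$

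Let $\Psi$ be a function of $X_1,\dots,X_{3\ell}$ bounded by $C$. Changing one label $\zeta_{\mathbf c}$ changes the joint density only where some $B_t$ or $B_t'$ lies in the support of $\chi_{\mathbf c}$. It therefore changes $E_{\vartheta,\zeta}\Psi$ by $\tilde O(N^{-d})$. By the Efron–Stein inequality, the variance of $E_{\vartheta,\zeta}\Psi$ over $\zeta$ is $\tilde O(T^{-3})$. By Step 3, its mean is

$$E_0\Big\{\Psi\Big(1+\vartheta\sum_{t\le3\ell}W_t\Big)\Big\}+\tilde O(T^{-1}).$$

By (A.2), $\sigma^2(f_{\vartheta,\zeta})$ differs by $O(T^{-2})$ from $\sum_{|j|\le\ell}\mathrm{Cov}(z_{2\ell},z_{2\ell+j})$, computed for the process started as in Step 2. The products of means in these covariances are $\tilde O(T^{-1})$ in $L^2$. It remains to evaluate

$$\sum_k\sum_{j,t}E_0\big(z_{2\ell}\,z_{2\ell+j}\,\tilde D_{t-k}\tilde D_t\big).$$

Since $k>3p$, two consecutive indices among the four differ by more than $p$. The fourth cumulant therefore vanishes, as does $E_0\tilde D_{t-k}\tilde D_t$. Moreover, (A.3) gives $\sum_iE_0z_i\tilde D_t=\sum_iE_0D_i\tilde D_t=\nu$. Each of the two remaining pairings thus contributes $\nu^2$ for every lag $k$. This proves (A.9).

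*Step 5: Proof of (3).* By (A.9) and Chebyshev's inequality,

$$|\sigma^2(f_{\vartheta,\zeta})-\mu(\vartheta)|\le T^{-3/4}\tag{A.10}$$

outside a set of labels of probability $\tilde O(T^{-1/2})$. Let $\hat\sigma^2$ have relative risk at most $\mathcal R$ at every $f_{\vartheta,\zeta}$ satisfying (A.10). Apply it to the last $T$ of the $n=T+\ell$ observations, whose law is within $C\rho^\ell$ of the stationary law in total variation. Let $\check\sigma^2$ be its projection on the interval $\mu([-\vartheta_0,\vartheta_0])$.

The loss $(\check\sigma^2-\mu(\vartheta))^2$ is always $\tilde O(T^{-1})$. The exceptional labels and the total variation errors therefore change its expectation by $o(T^{-1})$. Hence, uniformly in $\vartheta$,

$$\Big\{\int(\check\sigma^2-\mu(\vartheta))^2L_n\Big\}^{1/2}\le(\sigma_0^2+o(1))\sqrt{\mathcal R}+o(T^{-1/2}).$$

Give $\vartheta$ the prior density $\vartheta_0^{-1}\cos^2(\pi\vartheta/2\vartheta_0)$ on $[-\vartheta_0,\vartheta_0]$. The van Trees inequality (cf. Gill and Levit, 1995) states that the Bayes risk for the linear function $\mu$ is at least $(\mu')^2/\{\sup I(\vartheta)+\pi^2\vartheta_0^{-2}\}$. By (A.8) this is at least $(4-o(1))\bar K\nu^2/T$. Thus

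$$T\mathcal R\ge(4-o(1))\,\bar K\nu^2/\sigma_0^4.$$

Now use (A.4) and let $\nu$ tend to $\sigma_0^2$.

*Step 6: The bound of order $1/T$.* Apply (A.9) with $\omega\equiv\kappa$, $\vartheta=\vartheta_0$ and one large $T$. This yields a Lipschitz density $f_1$ satisfying (A1) with $\sigma^2(f_1)\ne\sigma_0^2$. Put $f_x=1+x(f_1-1)$ for $0\le x\le1$. The transition operator is affine in $x$ and has $1$ as a simple isolated eigenvalue, so $\sigma^2(f_x)$ is real analytic. It is not constant. Its derivative is therefore nonzero at some $x_0>0$ so small that $f_x\in\mathcal M_\omega^\circ$ for $x\le2x_0$.

For fixed $\Lambda>0$, compare $x_0$ with $x_0+\Lambda T^{-1/2}$. The Kullback–Leibler divergence between the two sample laws stays bounded, so the sum of the error probabilities of any test stays away from zero. The two variances differ by at least $c'\Lambda T^{-1/2}$, with $c'>0$ independent of $\Lambda$. Hence $\liminf TR_T>0$. $\square$

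We turn to the upper bounds and assume (B). On mean-zero functions let

$$A=(I-\Pi P)^{-1},\qquad H=A(I-\Pi)P,\qquad Q_\beta=(I-\beta P)^{-1}.$$

**Lemma A.2.** (i) *$\|H^pu\|_\infty\le C\omega_b\|u\|_1$ for $u\in L_0^1$. In particular, $H^p$ has Hilbert–Schmidt norm at most $C\omega_b$ on $L_0^2$.*

(ii) *There is $r_1>1$ such that $Q_\beta$ and $(I-\Pi_\beta P)^{-1}$ are analytic and bounded by $C$ on $L_0^1$ and $L_0^\infty$ for $|\beta|\le r_1$. The eigenvalues of $H^p$ have modulus at most $\rho^p$.*

(iii) *$\tau_n=2\langle g^-,H^nA(I-\Pi)u_1\rangle$, and*

$$\sigma_f^2(\beta)=\sigma^2-(1-\beta)\sum_{n\ge0}\tau_n\beta^n.\tag{A.11}$$

**Proof.** (i) Define $\bar P$ like $P$, but with $f(y|\mathbf x)$ evaluated at the center of the cell of $\mathbf x$. Put $\bar H=A(I-\Pi)\bar P$. Let $V_j$ consist of the integrable functions which depend on $x_{j+1},\dots,x_p$ only through the grid intervals containing them. Thus $V_p=L^1$, and $V_0$ consists of the functions constant on cells.

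The operator $\bar P$ maps $V_j$ into $V_{j-1}$. The operators $I-\Pi$ and $A=I+\Pi PA$ differ from the identity by maps into $V_0$, and $I-\Pi$ annihilates $V_0$. Therefore $\bar H^p=0$ and

$$H^p=\sum_{i<p}H^i(H-\bar H)\bar H^{p-1-i}.$$

By (A.1) and (A.2), $|Au|\le C\sum_{k=0}^p(\Pi_0P_0)^k|u|$ for $u\in L_0^1$. With $H_0=\sum_{k=0}^p(\Pi_0P_0)^k(I+\Pi_0)P_0$, it follows that

$$|Hu|+|\bar Hu|\le CH_0|u|,\qquad|(H-\bar H)u|\le C\omega_bH_0|u|.$$

By (A.1), $H_0^p|u|$ is a constant multiple of $\int|u(\mathbf x)|\,d\mathbf x$. This proves the first assertion. The second follows because, on a probability space, the Hilbert–Schmidt norm is at most the operator norm from $L^2$ to $L^\infty$.

(ii) The domination by $H_0$ shows that $H$ is bounded on $L_0^1$ and $L_0^\infty$. If $b=1$, then $H=P$ on $L_0^1$. Otherwise $\omega_b\to0$. By (A.2) in the first case and by (i) in the second, $\|H^ku\|_\infty\le C\rho^k\|u\|_1$ for $k\ge p$. Take $1<r_1<1/\rho$ and use

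$$I-\Pi_\beta P=(I-\Pi P)(I-\beta H).$$

(iii) Subtracting the equations (4) for $1$ and for $\beta$ gives

$$(I-\Pi_\beta P)(u_1-u_\beta)=(1-\beta)(I-\Pi)u_1.$$

Hence $\{\sigma^2-\sigma_f^2(\beta)\}/(1-\beta)=2\langle g^-,(I-\beta H)^{-1}A(I-\Pi)u_1\rangle$. The $n$th Taylor coefficient of the left-hand side is $\sigma^2-S_n$. $\square$

**Lemma A.3.** *There is an event $\Omega$ of probability at least $1-T^{-2}$ such that the following holds, with $\|\xi\|_\Omega=(E|\xi|^21_\Omega)^{1/2}$.*

(i) *For $n\le\log T$,*

$$\|\hat S_n-S_n\|_\Omega\le(2\sigma^2\sqrt n+C)T^{-1/2},\qquad\|\hat c_n-c_n\|_\Omega\le CT^{-1/2}.$$

*Both differences tend to zero uniformly on $\Omega$.*

(ii) *For fixed $\beta\in[0,1)$, $\ \|\sigma^{*2}(\beta)-\sigma_f^2(\beta)\|_\Omega=O(T^{-1/2})$.*

**Proof.** Let $V=V_0\cap L_0^\infty$, and let $M=b^{-p}$ be the number of cells. Regard $w\in V_0$ as the window function $w(\mathbf Y_t)$. Put $\nabla w=w(\mathbf Y_t)-w(\mathbf Y_{t+1})$ and $Z_t^+=Z_{t+1}$. Define the bilinear forms

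$$\Gamma_\beta=\sum_{k\ge0}\beta^k\gamma_k(\cdot,\cdot),\qquad\hat\Gamma_\beta=\sum_{k\ge0}\beta^k\hat\gamma_k(\cdot,\cdot),\qquad\Delta_\beta=\hat\Gamma_\beta-\Gamma_\beta.$$

We first reduce (4) to a finite system. With $w_\beta=\Pi u_\beta\in V$, equation (4) gives

$$u_\beta=Q_\beta\{\beta g^++(1-\beta)w_\beta\},\qquad w_\beta=\Pi(g^++Pu_\beta).$$

Substituting the first relation in the second yields $\Pi Q_\beta\{(I-P)w_\beta-g^+\}=0$. Consequently,

$$\sigma_f^2(\beta)=\gamma_0+2\sum_{k\ge1}\beta^k\gamma_k+2(1-\beta)G(\beta),\qquad G(\beta)=\Gamma_\beta(Z,w_\beta),\tag{A.12}$$

$$\Gamma_\beta(v,\nabla w_\beta-Z^+)=0\quad\text{for all }v\in V.\tag{A.13}$$

The bootstrap variance is given by (4) with the following replacements: $\pi$ by the uniform law on the indices, $P$ by the cyclic shift, $\Pi$ by the empirical cell average, and $g^-,g^+$ by the centered $Z,Z^+$. The same algebra shows that, for $\beta\in[0,1)$, $\sigma^{*2}(\beta)$ satisfies (A.12) and (A.13) with sample covariances throughout. Denote the corresponding quantities by $\hat w_\beta$ and $\hat G(\beta)$. Covariances ignore constants, so we may take $\hat w_\beta\in V$.

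For $v,w\in V$ we have $\Gamma_\beta(v,\nabla w)=\langle v,B_\beta w\rangle$, where

$$B_\beta=I-(1-\beta)\Pi PQ_\beta=(I-\Pi_\beta P)Q_\beta.$$

This operator maps the finite-dimensional space $V$ into itself. By Lemma A.2(ii), its inverse is bounded in the $L^1$ and $L^\infty$ norms for $|\beta|\le r_1$. Define $v_\beta\in V$ by

$$\Gamma_\beta(v_\beta,\nabla w)=\Gamma_\beta(Z,w)\quad\text{for all }w\in V.\tag{A.14}$$

Then $|\langle v_\beta,w\rangle|=|\langle g^-,Q_\beta B_\beta^{-1}w\rangle|\le C\|w\|_1$. Taking for $w$ a centered cell indicator gives $\|v_\beta\|_\infty\le C$. Thus $v_\beta$ and $w_\beta$ are analytic and bounded for $|\beta|\le r_1$. Their Taylor coefficients $v^{(j)}$ and $w^{(j)}$ have supremum norm at most $Cr_1^{-j}$.

Let $\Omega$ be the event that $|e_k(\phi,\psi)|\le T^{-1/2}\log T$ for all $k\le\log^3T$ and all $\phi,\psi$ among $Z$, $Z^+$, the cell indicators and their images under $\nabla$. Lemma A.1(ii) gives the required probability. On $\Omega$, for these $\phi,\psi$ and all complex $|\beta|\le r:=1-1/\log T$,

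$$|\Delta_\beta(\phi,\psi)|\le\epsilon:=2T^{-1/2}\log^2T.$$

Define $\hat B_\beta$ on $V$ by $\langle v,\hat B_\beta w\rangle=\hat\Gamma_\beta(v,\nabla w)$. Every cell has probability at least $c/M$. Expanding $w$ in cell indicators therefore gives

$$\|(\hat B_\beta-B_\beta)w\|_\infty\le CM^2\epsilon\|w\|_\infty.$$

Since $M^2\epsilon\to0$, the sample version of (A.13) has a unique solution on $\Omega$. This solution is analytic for $|\beta|\le r$ and satisfies $\|\hat w_\beta-w_\beta\|_\infty\le CM^2\epsilon$.

By (A.14) and the two versions of (A.13),

$$\begin{aligned}\hat G(\beta)-G(\beta)&=\Delta_\beta(Z,\hat w_\beta)+\Gamma_\beta(v_\beta,\nabla\hat w_\beta-\nabla w_\beta)\\&=\Delta_\beta(Z,\hat w_\beta)+\Delta_\beta(v_\beta,Z^+-\nabla\hat w_\beta)\\&=\Delta_\beta(Z,w_\beta)+\Delta_\beta(v_\beta,Z^+-\nabla w_\beta)+O(M^4\epsilon^2).\end{aligned}\tag{A.15}$$

By (B), $M^4\epsilon^2=o(T^{-1/2})$. Assertion (ii) now follows from (A.12) and Lemma A.1(ii).

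For $n\le\log T$ we have $r^{-n}\le C$. By Cauchy's estimate, the $n$th Taylor coefficient of (A.15) is

$$\hat G_n-G_n=\sum_{j\le n}\{e_{n-j}(Z,w^{(j)})+e_{n-j}(v^{(j)},Z^+)\}-\sum_{i+j\le n}e_{n-i-j}(v^{(i)},\nabla w^{(j)})+o(T^{-1/2}).$$

Lemma A.1(ii) and the geometric decay of $v^{(i)}$ and $w^{(j)}$ give $\|\hat G_n-G_n\|_\Omega\le CT^{-1/2}$. Cauchy's estimate also gives $|\hat G_n-G_n|\le CM^2\epsilon$ on $\Omega$. Finally, the factor $1-\beta$ in (A.12) makes the partial sums telescope:

$$\hat S_n-S_n=\sum_{|k|\le n}e_k(Z,Z)+2(\hat G_n-G_n).$$

Assertion (i) follows from this identity, its first difference in $n$, and Lemma A.1. $\square$

The next lemma shows that the last few coefficients determine the tail.

**Lemma A.4.** *There is $n_0>p$, depending only on $p$, $\kappa$ and $g$, such that for $n\ge n_0$ and $f,f'\in\mathcal M_\omega$,*

$$|\tau_n(f)-\tau_n(f')|\le C\sum_{i=0}^{n-1}2^{-i}|c_{n-i}(f)-c_{n-i}(f')|+e^{Cn}(\omega_b^2/n)^{(n-p)/(2p)}.$$

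**Proof.** We use the following facts; see Dunford and Schwartz (1963, Section XI.6). Let $\mathcal H$ be an operator with Hilbert–Schmidt norm $\eta<\infty$ and eigenvalues $\lambda_j$. Then $\sum|\lambda_j|^2\le\eta^2$. The regularized determinant $\det_2(I-x\mathcal H)=\prod_j(1-x\lambda_j)e^{x\lambda_j}$ is entire, with modulus at most $\exp(\eta^2|x|^2/2)$. Its product with $(I-x\mathcal H)^{-1}$ extends to an entire function of norm at most $\exp\{(1+\eta^2|x|^2)/2\}$, which is Carleman's inequality.

Put $\mathcal D_f(\beta)=\det_2(I-\beta^pH^p)$. By Lemma A.2, $|\lambda_j|\le\rho^p$ and $\sum|\lambda_j|^2\le C$, so

$$|\mathcal D_f(1)|\ge\exp\Big(-C\sum|\lambda_j|^2\Big)\ge c.$$

Write $\mathcal D_f(\beta)\mathcal D_{f'}(\beta)=\sum_ja_j\beta^j$. Cauchy's estimate on $|\beta|=2$ gives $|a_j|\le C2^{-j}$. Hence $|\sum_{j\le n}a_j|\ge c$ for $n\ge n_0$.

Let $t_n=\tau_n(f)-\tau_n(f')$. Use Lemma A.2(iii) and the identity $(I-\beta H)^{-1}=(I-\beta^pH^p)^{-1}\sum_{j<p}\beta^jH^j$. They show that $\mathcal D_f(\beta)\mathcal D_{f'}(\beta)\sum_nt_n\beta^n$ extends to an entire function, bounded for $|\beta|\ge1$ by

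$$C|\beta|^p\exp(C\omega_b^2|\beta|^{2p}).$$

Cauchy's estimate on $|\beta|=(n/\omega_b^2)^{1/(2p)}$ yields

$$\Big|\sum_{j\le n}a_jt_{n-j}\Big|\le e^{Cn}(\omega_b^2/n)^{(n-p)/(2p)}.$$

Now write

$$t_n\sum_{j\le n}a_j=\sum_{j\le n}a_jt_{n-j}+\sum_{j\le n}a_j(t_n-t_{n-j}),$$

and use $|t_n-t_{n-j}|\le\sum_{i<j}|c_{n-i}(f)-c_{n-i}(f')|$. $\square$

**Proof of Theorem 3.2.** Let $\lambda=\log\log T+2\log(1/\omega_b)$, so that $k_T(b)=\log T/\lambda$. The integer $n$ in (5) satisfies $k_T(b)\le n\le\log T$. Hence $\log(n/\omega_b^2)\ge\lambda-\log\lambda$. Since also $n\le(p+1)(n-p)$, the last term in Lemma A.4 is at most

$$\exp\Big\{-\frac{n-p}{2p}(\lambda-\log\lambda-C)\Big\}\le T^{-1/2}.$$

Here we used (5) and $(\log\lambda+C)/\lambda=o((\log\log T)^{-1/2})$.

By Lemma A.4, the definition of $\tilde f$ and the triangle inequality,

$$|\tilde\sigma^2-\sigma^2|\le|\hat S_n-S_n(f)|+C\sum_{i<n}2^{-i}|\hat c_{n-i}-c_{n-i}(f)|+CT^{-1/2}.\tag{A.16}$$

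Lemma A.3 gives $\|\tilde\sigma^2-\sigma^2\|_\Omega\le(2\sigma^2\sqrt n+C)T^{-1/2}$. The estimator is bounded, so the complement of $\Omega$ contributes $O(T^{-2})$ to the risk. Divide by $\sigma^2\ge c$ and note that $k_T(b)\le(1+o(1))k_T(T^{-\delta})$ in both cases of (B). $\square$

**Proof of Theorem 3.3.** By Lemma A.3(ii), we may replace $\sigma^{*2}(\beta_j)$ by $\sigma_f^2(\beta_j)$. By Lemma A.2, $|\tau_n|\le C(C\omega_b)^{\lfloor n/p\rfloor}$. Thus (A.11) represents $\sigma_f^2(\beta)$ on $[0,1]$ as a polynomial of degree at most $m$ with value $\sigma^2$ at one, plus a remainder of order $\omega_b^{m/p}=O(T^{-1/2})$. The Lagrange weights reproduce the value of the polynomial at one. $\square$

**Proof of Corollary 3.1.** For every fixed $x>0$, we have in case (i)

$$k_T(T^{-x})\sim\frac{\log T}{(1+2\alpha)\log\log T},$$

and in case (ii) $k_T(T^{-x})\asymp(\log T)^{1-\alpha}$. Apply Theorem 3.1 with $d=1$, and Theorem 3.2.

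If $\omega(h)=O(h^s)$, then $k_T(T^{-\delta})$ is bounded and $R_T\asymp1/T$. Conversely, if $TR_T$ is bounded, then (3) shows that $k_T(T^{-3})$ is bounded. Thus $\omega(T^{-3})\le T^{-c'}$ for some $c'>0$ and all large $T$. Monotonicity of $\omega$ gives (iii).

In case (iv), $k_T(T^{-x})\to1/(2sx)$. For the lower bound take $d=\lceil p/2\rceil$, so that $d(p-d+1)\ge p^2/4$. For the upper bound let $\delta$ increase to $1/(8p)$. $\square$

**Proof of Theorem 4.1.** The Berry–Esseen theorem holds for bounded additive functionals of uniformly ergodic chains. Its constant depends only on the ergodicity constants, the bound on the summands and a positive lower bound for the limiting variance; cf. Nagaev (1961) and Hervé et al. (2012). By (A.2) and Lemma A.1(i),

$$d_0(F_T,\Phi(\cdot/\sigma))\le CT^{-1/2}.\tag{A.17}$$

Since $\sup_x|x\Phi'(x)|=(2\pi e)^{-1/2}$, we have

$$d_0(\Phi(\cdot/\tilde\sigma),\Phi(\cdot/\sigma))\le(8\pi e)^{-1/2}|\log(\tilde\sigma^2/\sigma^2)|.$$

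By (A.16) and Lemma A.3, $\tilde\sigma^2/\sigma^2\to1$ uniformly on $\Omega$. The upper bounds therefore follow from Theorem 3.2.

Conversely, given $\hat F$, put

$$\hat\sigma^2=\sigma_0^2\big[1-(8\pi e)^{1/2}\{\hat F(\sigma_0)-\Phi(1)\}\big].$$

For the densities satisfying (A.10), $\sigma^2-\sigma_0^2=\tilde O(T^{-1/2})$. A Taylor expansion of $\Phi(\sigma_0/\sigma)$ and (A.17) give

$$|\hat\sigma^2-\sigma^2|\le\sigma_0^2(8\pi e)^{1/2}d_0(\hat F,F_T)+CT^{-1/2}.$$

Step 5 of the proof of Theorem 3.1, with $d=1$, now yields

$$(8\pi e\,T\bar R_T)^{1/2}\ge(2-o(1))\sqrt{\bar K}\,\nu/\sigma_0^2-C.$$

This proves the lower bounds in (i) and (ii), and the necessity of the Hölder condition in (iii). Finally, take $\Lambda$ in Step 6 so large that, in view of (A.17), the two distribution functions $F_T$ are at least $T^{-1/2}$ apart. The testing argument there gives $\liminf T\bar R_T>0$. $\square$
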